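\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\mathrm{col}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Singular Infinite Horizon Quadratic Control with Known Disturbances and Recurrent Simple Turning Points:\\ Asymptotics of the Regularization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear-quadratic problem on the half-line is studied, with smooth time-varying coefficients, a known disturbance, and no cost on a part of the control. It is regularized by giving this part the weight $\eps^2$. The generalized Legendre--Clebsch matrix may degenerate, in a uniformly simple way, at infinitely many instants (turning points). The system is assumed stabilizable, and uniformly left invertible with a finite loss of derivatives. Under these assumptions, an asymptotic formula is proved for the error in the optimal cost. A turning point with a small exponent $r\ge0$ contributes an amplitude times Planck's function $2r/(\eps^{-r}-1)$. Consequently, a power rate holds for all disturbances if and only if the exponents are bounded away from zero. If the least exponent on $[0,T]$ is $T^{-\mu+o(1)}$, the error is $\exp(-|\ln\eps|^{1/(1+\mu)+o(1)})$ for a prevalent set of exponentially decaying disturbances. For square quasi-periodic systems whose signed exponent crosses zero transversally, a persistent quasi-periodic disturbance gives the error $(2\pi^2\Gamma/3+o(1))/\ln^2\eps$ per unit time, where $\Gamma$ is identified and is generically positive. Both laws are exhibited for a double integrator with trigonometric weights.
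\end{abstract}

\section{Introduction}

In this paper, the accuracy of the regularization method is studied for a singular linear-quadratic problem with an infinite horizon and a known disturbance. Some coordinates of the control do not enter the cost, so the infimum $J^*$ is in general not attained. Giving these coordinates the weight $\eps^2$ produces a regular problem with the optimal cost $J^*_\eps$. The error $J_\eps^*-J^*$ matters beyond this one method: it determines how much control energy \emph{any} minimizing sequence has to spend.

Three lines of earlier work are relevant. The first reduces the singular problem to a regular one by Goh's transformation or by geometric methods, and admits impulsive controls \cite{Goh,BJ,CA,HS,WKS}. The second analyzes the regularized (cheap control) problem asymptotically \cite{OJ,Fr,SS,GK15,GK}. In particular, Glizer and Kelis \cite{GK} treat constant coefficients and an exponentially decaying disturbance. Assuming that the generalized Legendre--Clebsch matrix is nonsingular, they prove $J_\eps^*-J^*=O(\eps)$. Such analyses use a rank structure that does not change in time, and they lead to powers of $\eps$. The third line proves convergence without rank conditions, but also without a rate. See Guerra and Sarychev \cite{GS} and, for finite horizon stochastic problems, Zhang, Yang and Meng \cite{ZYM}. The paper \cite{GS} also shows that, in time-invariant linear-quadratic problems, the necessary control energy grows at most as a power of the inverse accuracy. Concerning changes of rank, the closest work known to us is that of Agrachev and Beschastnyi \cite{AB}, on Jacobi fields near an isolated degeneracy with a scalar control.

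For time-varying plants, changes of rank are not exceptional. If there are as many outputs as singular controls, the Legendre--Clebsch matrix degenerates whenever the determinant of the high-frequency gain changes sign. A small perturbation of the plant does not remove such a turning point. Each turning point has an exponent $r\ge0$, where $r=0$ corresponds to the critical case of Hardy's inequality. Among finitely many turning points, the critical value is an accident. On an infinite horizon, however, the exponents can sweep through an interval and come arbitrarily close to zero, and the disturbance excites all these nearly critical points.

The main result of the present paper is an asymptotic formula for $J^*_\eps-J^*$ that is uniform through the critical value and over infinitely many turning points. It holds in any dimension, for uniformly simple turning points of a smooth, stabilizable and uniformly left invertible system (assumptions (A1)--(A4) below). It gives a necessary and sufficient condition for a power rate, and it gives the laws that replace the power rate when this condition fails. For instance, there is a double integrator with trigonometric weights and the disturbance $e^{-\gamma t}$ for which
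\[
e^{-c_1\sqrt{|\ln\eps|}}\le J^*_\eps-J^*\le e^{-c_2\sqrt{|\ln\eps|}},\qquad c_1,c_2>0 .
\]
This is slower than every power of $\eps$ and faster than every power of $1/|\ln\eps|$.

The proofs use Goh's transformation \cite{Goh}, Hardy's inequality \cite{HLP} and the exponential weights of Combes and Thomas \cite{CT}. The balance between distance and closeness to resonance, which produces the square root above, is analogous to the one in Mott's hopping law \cite{Mott}.

Section 2 states and transforms the problem, and Section 3 regularizes it. Section 4 prepares the asymptotic analysis. The main theorems are in Section 5, the example is in Section 6, and Section 7 concludes. The longer proofs are collected in Appendices A--D.

\section{Problem Statement}

\subsection{Initial control problem and main assumptions}

Consider the system and the cost functional
\begin{equation}\label{sys}
\dot z=A(t)z+B_1(t)u_1+B_2(t)u_2+f(t),\qquad t\ge0,\quad z(0)=z_0,
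\end{equation}
\begin{equation}\label{cost}
J(u)=\int_0^\infty\big(|C(t)z|^2+|u_1|^2\big)\,dt .
\end{equation}
Here $z\in\R^n$, $u=\col(u_1,u_2)$, $u_1\in\R^q$ with $q\ge0$, $u_2\in\R^m$, and $C$ has $l\ge m$ rows. The problem is called \emph{square} if $l=m$. The disturbance $f\in L^2(0,\infty)$ is known. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product in $L^2(0,\infty)$, and $\|\cdot\|_I$ for the norm in $L^2(I)$. Put
\[
e=Cz,\qquad y=\col(e,u_1),\qquad M=CB_2,\qquad D=|z_0|+\|f\| .
\]
Thus $J=\|y\|^2$, and $M^TM$ is the generalized Legendre--Clebsch matrix.

\begin{definition}
A solution $(z,u)$ of (\ref{sys}) with $z,u\in L^2(0,\infty)$ is called an admissible process with the data $(z_0,f)$ and the output $y$. The infimum of $J$ over these processes is denoted by $J^*$.
\end{definition}

The admissible feedbacks of \cite{GK} generate exactly these processes, so they give the same infimum. The following is assumed throughout.

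(\textbf{A1}) $A,B_1,B_2,C$ are $C^\infty$ on $\R$, and are bounded together with each of their derivatives.

(\textbf{A2}) There are $\ell\in(0,1]$ and $c_0>0$ such that the zeros $t_1<t_2<\dots$ of $\det M^TM$ in $[0,\infty)$, called \emph{turning points}, satisfy $t_1\ge\ell$, $t_{k+1}-t_k\ge\ell$, and
\[
\det M^T(t)M(t)\ge c_0\,d(t)^2,\qquad d(t)=\min\{1,\inf_k|t-t_k|\},\quad t\ge0 .
\]

(\textbf{A3}) For some bounded $K(t)$, the equation $\dot z=(A+(B_1,B_2)K)z$ is uniformly exponentially stable.

(\textbf{A4}) There are an integer $\nu\ge0$ and $c>0$ such that every admissible process with zero data, extended by zero to $t<0$, satisfies
\[
\|z\|_{H^{-\nu}(\R)}+\|u\|_{H^{-\nu}(\R)}\le c\|y\| .
\]

\begin{remark}
In the square case, (A2) says that the zeros of $\det M$ are uniformly simple. For constant coefficients, (A4) follows from Plancherel's theorem if the system is left invertible and has no invariant zeros on the imaginary axis. The problem of \cite{GK}, with the state weight $C^TC$ and with $u_1$ rescaled, satisfies (A1)--(A4) and has no turning points.
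\end{remark}

Let $\xi_k$ be a unit vector in $\ker M(t_k)$, and let $\Pi_k$ be the orthogonal projection onto the orthogonal complement of the range of $M(t_k)$. Put
\[
a_k=\Pi_k\dot M(t_k)\xi_k,\qquad b_k=\Pi_k\big[C(AB_2-\dot B_2)\big](t_k)\,\xi_k .
\]
The proof of Lemma \ref{normal} shows that the kernel is one-dimensional and that $\inf_k|a_k|>0$.

\begin{definition}
The exponent and the signed exponent of $t_k$ are
\begin{equation}\label{exponent}
r_k=\frac{|b_k-a_k/2|}{|a_k|},\qquad \rho_k=\frac{a_k^Tb_k}{|a_k|^2}-\frac12 .
\end{equation}
\end{definition}

In the square case $r_k=|\rho_k|$, and $\rho_k$ is the value at $t_k$ of
\begin{equation}\label{rho}
\rho=\frac{\mathrm{tr}\big[(\mathrm{adj}\,M)\,C(AB_2-\dot B_2)\big]}{d(\det M)/dt}-\frac12 .
\end{equation}

Below, $c$ denotes positive constants that may change from line to line. Unless the data have been fixed, they depend only on the coefficients. The sign $\asymp$ denotes a two-sided bound with such constants. We fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and supported in $(-1,1)$.

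\subsection{Transformation of the problem (\ref{sys})--(\ref{cost})}

We apply Goh's transformation twice, using a stable filter. Let
\[
B_3=AB_2-\dot B_2+2B_2,\qquad B_4=AB_3-\dot B_3+B_2,\qquad H=CB_3,
\]
and define $W$ and $x$ by
\[
(d/dt+1)^2W=u_2,\quad W(0)=\dot W(0)=0,\qquad z=x+B_2\dot W+B_3W .
\]
Substitution into (\ref{sys}) gives
\begin{equation}\label{new}
\dot x=Ax+B_1u_1+B_4W+f,\quad x(0)=z_0,\qquad e=M\dot W+HW+Cx .
\end{equation}
Moreover, $\|W\|_{H^2}\asymp\|u_2\|$. Hence admissible processes can be identified with the triples $(x,W,u_1)\in H^1\times H^2\times L^2$ that satisfy (\ref{new}) and $W(0)=\dot W(0)=0$.

For any data, the feedback $u=Kz$ gives the \emph{stabilized process}, for which
\begin{equation}\label{stab}
\|x\|_{H^1}+\|W\|_{H^2}+\|u_1\|\le cD .
\end{equation}
A small error in the disturbance of a triple can therefore be removed by adding a proportionally small process.

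\subsection{The transformed problem near a turning point}

Put $s=t-t_k$. The index $k$ is omitted when it is fixed.

\begin{lemma}\label{normal}
Let (A1), (A2) hold. For $|s|\le\ell/2$, one has $M=U\,\mathrm{diag}(s,I_{m-1})V$, where $U$ has orthonormal columns, and $U,V,V^{-1}$ are smooth with bounds uniform in $k$. Define the scalars $\omega,e_0$ and the vectors $W_1,X,e_1,e_2$ by
\[
VW=\col(\omega,W_1),\quad X=\col(x,W_1),\quad U^Te=\col(e_0,e_1),\quad e_2=(I-UU^T)e .
\]
Then $|e|^2=e_0^2+|e_1|^2+|e_2|^2$, and (\ref{new}) becomes
\begin{equation}\label{loc1}
e_0=\cL\omega+h_0,\qquad e_2=g\omega+h_2,\qquad \cL=s\frac d{ds}+\frac12+\rho,
\end{equation}
\begin{equation}\label{loc2}
\dot X=\mathcal AX+\mathcal B\omega+\col(B_1u_1+f,\;e_1).
\end{equation}
Here $g$ is a constant vector with $\rho^2+|g|^2=r^2$, and $h=(h_0,h_2)$ is a linear function of $(s\omega,X)$. All coefficients are smooth with uniform bounds.
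\end{lemma}

\begin{proof}
Complete $\xi$ to an orthogonal matrix $O=(\xi,O_1)$. Then $MO=\widetilde M\,\mathrm{diag}(s,I)$, where $\widetilde M=(M\xi/s,\,MO_1)$ is smooth. By (A2), $\det\widetilde M^T\widetilde M\ge c_0$. Orthonormalize the columns of $\widetilde M$, taking the first column last. This gives the factorization with
\[
\widetilde M=U\begin{pmatrix}R_{00}&0\\R_{10}&R_{11}\end{pmatrix},\qquad
V=\begin{pmatrix}R_{00}&0\\sR_{10}&R_{11}\end{pmatrix}O^T .
\]
At $s=0$, the first column of $U$ is $a/|a|$, and $R_{00}=|a|$. Hence
\begin{equation}\label{Womega}
W=\xi\omega/|a|+O(|s\omega|+|X|).
\end{equation}
Let $H_0(s)$ be the first column of $HV^{-1}$. Then $\Pi H_0(0)=b/|a|=(\frac12+\rho)a/|a|+g$, where $g=(I-UU^T)H_0$ at $s=0$. Therefore $\rho^2+|g|^2=r^2$, and
\begin{equation}\label{H0}
H_0^Te=(\tfrac12+\rho)e_0+g^Te_2+O(|se_0|+|e_1|+|se_2|).
\end{equation}
Substituting $W=V^{-1}\col(\omega,W_1)$ into (\ref{new}) gives (\ref{loc1})--(\ref{loc2}).
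\end{proof}

\subsection{Objectives of the paper}

We aim:\newline
(I) to describe the limit of the minimizing sequences near the turning points;\newline
(II) to express the regularization error through this limit;\newline
(III) to deduce the rate of convergence for decaying and for persistent disturbances.

\section{Regularization of the Singular Problem}

As in \cite{GK}, the Partial Cheap Control Problem (PCCP) is to minimize
\[
J_\eps(u)=J(u)+\eps^2\|u_2\|^2
\]
over the admissible processes. Its optimal value is $J_\eps^*$. We put
\[
E(\eps)=J^*_\eps-J^*,\qquad \delta=\sqrt\eps,\qquad L=\ln(1/\delta)=\tfrac12|\ln\eps| .
\]
The outputs with given data form an affine subspace of $L^2$. Let $y^*=\col(e^*,u_1^*)$ be the point of least norm in its closure. Then $J^*=\|y^*\|^2\le cD^2$, and $y^*$ is orthogonal to all outputs with zero data. Consequently,
\begin{equation}\label{E}
J(u)-J^*=\|y-y^*\|^2,\qquad E(\eps)=\inf\big\{\|y-y^*\|^2+\eps^2\|u_2\|^2\big\}.
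\end{equation}

\begin{remark}
Lemma \ref{apriori} below makes $J_\eps$ coercive, so the PCCP has an optimal control $u^*_\eps$. It satisfies $J(u_\eps^*)-J^*\le E(\eps)$, and its singular part has norm at most $\sqrt{E(\eps)}/\eps$.
\end{remark}

\section{Asymptotic Analysis of the PCCP}

\subsection{An estimate uniform in the exponents}

For $0<s_0\le\ell/4$, let $\Delta_k=[t_k-s_0,t_k+s_0]$ and $\Omega=\{t\ge0:d(t)\ge s_0/2\}$. The size of a process near $t_k$ is measured by
\[
m_k=\|y\|_{\Delta_k}+\|f\|_{\Delta_k}+\sup_{\Delta_k}(|X|+|s\omega|)+\big\||s|^{1/4}\omega\big\|_{\Delta_k}+\|r_k\omega\|_{\Delta_k}.
\]
Note that $m_k$ controls $\sup|h|$ and the $L^1$ norm of $\omega$ on $\Delta_k$.

\begin{lemma}\label{apriori}
Let (A1)--(A4) hold. One can fix $s_0$ so that every admissible process satisfies
\begin{equation}\label{ap}
\|x\|^2+\|MW\|^2+\|(x,W)\|^2_{H^1(\Omega)}+\sum_km_k^2\le c\big(\|y\|^2+D^2\big).
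\end{equation}
\end{lemma}

The proof is given in Appendix A.

\subsection{The limit process}

Along a minimizing sequence, $y\to y^*$. Applying (\ref{ap}) to differences, we see that the triples converge in all the seminorms on its left-hand side. The limit $(x^*,W^*,u_1^*)$ is called the \emph{limit process}. It does not depend on the sequence and is linear in the data. It satisfies $x^*(0)=z_0$, $W^*(0)=0$, the equations (\ref{new}) away from the turning points, and (\ref{loc2}) on the whole of each $\Delta_k$. The estimate (\ref{ap}) holds for it. It also holds, with $D=0$, for its difference from any admissible process with the same data.

Write $u=Kz+\tilde u$, so that $\dot z=A_Kz+(B_1,B_2)\tilde u+f$ and $y=C_Kz+\col(0,\tilde u_1)$. Let $p$ be the square integrable solution of
\begin{equation}\label{p}
-\dot p=A_K^Tp+C_K^Ty^* .
\end{equation}
By (A3), $\|p\|_{H^1}\le c\|y^*\|$. For every admissible process with arbitrary data $(\hat z_0,\hat f)$ and output $\hat y$, integration by parts gives
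\begin{equation}\label{dual}
\langle y^*,\hat y\rangle=p(0)^T\hat z_0+\langle p,\hat f\rangle .
\end{equation}
The term with $\tilde u$ is absent because $y^*$ is orthogonal to the outputs with zero data. Let $m_k^*$ be the sum of $\|p\|_{H^1(\Delta_k)}$ and the quantity $m_k$ of the limit process. Then
\begin{equation}\label{mstar}
\sum_k(m_k^*)^2\le cD^2 .
\end{equation}

\begin{lemma}\label{structure}
Let (A1)--(A4) hold. Then $\|W^*\|_{H^2(\Omega)}\le cD$ and $\|e_1^*\|_{H^1(\Delta_k)}\le cm_k^*$. For $0<|s|\le s_0$, the function $v=e_0^*-(\rho+r)\omega^*$ satisfies
\begin{equation}\label{v}
|v|+|s\dot v|\le cm_k^*,\qquad s\dot\omega^*+(\tfrac12-r)\omega^*=v-h_0^* .
\end{equation}
If $0\le\sigma\le\min\{r,1/8\}$, then $|\omega^*|\le cm_k^*|s|^{\sigma-1/2}$. If $r\le1/8$, then
\begin{equation}\label{lambda}
\omega^*(s)=\lambda_k^\pm|s|^{r-1/2}+\bar\omega(s)\quad(\pm s>0),\qquad |\lambda_k^\pm|+|\bar\omega(s)|\le cm_k^*,
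\end{equation}
and also
\begin{equation}\label{baromega}
|\bar\omega(s)|\le c\Big(\|y^*\|+\sup_{|s'|\le|s|}\big(|X^*(s')|+|s'\omega^*(s')|\big)\Big).
\end{equation}
\end{lemma}

The proof is given in Appendix A.

\begin{definition}
For $r_k\le1/8$, the amplitude of $t_k$ is $\Lambda_k=(\lambda_k^+)^2+(\lambda_k^-)^2$.
\end{definition}

The numbers $\lambda_k^\pm$ are linear in $(z_0,f)$ and independent of $\eps$, and $\sum\Lambda_k\le cD^2$. The next lemma says that an amplitude depends mainly on the nearby disturbance, and that every nearly critical point can be excited.

\begin{lemma}\label{amplitudes}
Let (A1)--(A4) hold. There are $\beta,\sigma_1,c_1>0$ with the following properties.

(a) For all data, $m_k^*\le c\big(e^{-\beta t_k}|z_0|+\|e^{-\beta|t-t_k|}f\|\big)$.

(b) If $r_k\le\sigma_1$, there is $f_k$ supported in $\Delta_k$, with $\|f_k\|_{C^1}\le1$, such that $|\lambda_k^+|\ge c_1$ for the data $(0,f_k)$.
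\end{lemma}

The proof is given in Appendix B.

\subsection{The model problem in logarithmic time}

By (\ref{loc1}), the principal part of the cost of changing $\omega$ by $\zeta$ is $Q(\zeta)=\int(|\cL\zeta|^2+|g\zeta|^2)\,ds$. On $0<s\le1$, put $\tau=\ln(1/s)$ and $\zeta=s^{-1/2}\psi(\tau)$. Then $Q$ becomes
\[
Q[\psi]=\int_0^\infty\big((\psi'-\rho\psi)^2+|g|^2\psi^2\big)\,d\tau .
\]
Define
\begin{equation}\label{Phi}
\Phi=\Phi(r,\eps)=\frac{2r}{\eps^{-r}-1}=\frac{re^{-rL}}{\sinh rL},\qquad w=r\coth rL+r=e^{2rL}\Phi .
\end{equation}
All such expressions are extended to $r=0$ by continuity. The function $\Phi$ decreases in $r$, and
\begin{equation}\label{Phib}
L^{-1}e^{-2rL}\le\Phi\le L^{-1}e^{-rL},\qquad \Phi\le w\le2r+1/L .
\end{equation}

\begin{lemma}\label{model}
Let $\psi(0)=0$, $Q[\psi]<\infty$ and $r\psi\in L^2$. Then $Q[\psi]\ge w\,\psi(L)^2$. The function $\psi_0$, equal to $\Phi\,r^{-1}\sinh r\tau$ on $[0,L]$ and to $e^{-r\tau}$ on $[L,\infty)$, has $Q[\psi_0]=\Phi$. Moreover,
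\begin{equation}\label{sinh}
e^{-r\tau}-\Phi\,\frac{\sinh r\tau}{r}=\sqrt{w\Phi}\;\frac{\sinh r(L-\tau)}{r}.
\end{equation}
\end{lemma}

\begin{proof}
If $r>0$, then $\psi\in H^1$, so the term $-\rho(\psi^2)'$ integrates to zero. If $r=0$, this term is absent. Thus $Q[\psi]=\int(\psi'^2+r^2\psi^2)\,d\tau$. For given $\psi(L)$, the minima over $[0,L]$ and over $[L,\infty)$ are $r\coth(rL)\psi(L)^2$ and $r\psi(L)^2$. They are attained by multiples of $\psi_0$, and $\psi_0(L)=e^{-rL}$. Finally, both sides of (\ref{sinh}) solve $\psi''=r^2\psi$, equal $1$ at $0$, and vanish at $L$.
\end{proof}

\section{Main Results}

Put
\[
S(\eps)=\sum_{k:\ r_k\le1/8}\Lambda_k\,\frac{2r_k}{\eps^{-r_k}-1}.
\]

\begin{theorem}\label{main}
Let (A1)--(A4) hold. There are $c,\eps_0>0$, depending only on the coefficients, such that for all data, all $\eps\in(0,\eps_0]$ and all $\sigma\in[2/|\ln\eps|,\,1/8]$,
\begin{equation}\label{formula}
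\Big|\sqrt{J^*_\eps-J^*}-\sqrt{S(\eps)}\Big|\le c\Big(\sqrt{\sigma S(\eps)}+\sigma^{-1/2}\eps^{\sigma/2}D\Big).
\end{equation}
\end{theorem}

The proof is given in Appendix C. Fixing a sufficiently small $\sigma=\sigma_0$, we obtain, for small $\eps$,
\begin{equation}\label{two}
S(\eps)/8-c\eps^{\sigma_0}D^2\le E(\eps)\le5S(\eps)+c\eps^{\sigma_0}D^2 .
\end{equation}
In particular, $E(\eps)\le cD^2/|\ln\eps|$. Letting $\sigma$ tend to zero slowly gives the exact leading term.

\subsection{Decaying disturbances}

For $\gamma>0$, let $\mathcal F_\gamma$ be the Banach space of disturbances with the norm $\mathrm{ess\,sup}\,e^{\gamma t}|f(t)|$. This is the class considered in \cite{GK}. A Borel set $\mathcal P\subset\mathcal F_\gamma$ is \emph{prevalent} \cite{HSY} if there is a random element $\tilde f$ with compactly supported law such that, for every $f$, the sum $f+\tilde f$ lies in $\mathcal P$ almost surely. Prevalent sets are dense. Put
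\[
r(T)=\min\{r_k:\ t_k\le T\}.
\]

\begin{theorem}\label{decay}
Let (A1)--(A4) hold, and fix $z_0$ and $\gamma>0$. There is a prevalent set $\mathcal P\subset\mathcal F_\gamma$ such that the following statements hold as $\eps\to0$.

(a) If $\inf r_k>0$, then $E(\eps)\le cD^2\eps^\kappa$ for some $\kappa>0$ and all data.

(b) If $\inf r_k=0$, then the supremum of $E(\eps)$ over all data with $D\le1$ is $\asymp1/|\ln\eps|$. Moreover, $E(\eps)/\eps^\kappa\to\infty$ for every $\kappa>0$ and every $f\in\mathcal P$.

(c) If $r(T)=T^{-\mu+o(1)}$ as $T\to\infty$, where $0<\mu<\infty$, then for every $f\in\mathcal P$
\begin{equation}\label{stretched}
J_\eps^*-J^*=\exp\big(-|\ln\eps|^{1/(1+\mu)+o(1)}\big).
\end{equation}
The upper bound in (\ref{stretched}) holds for every $f\in\mathcal F_\gamma$.
\end{theorem}

\begin{proof}
Statement (a) and the upper bound in (b) follow from (\ref{two}), (\ref{Phib}) and $\sum\Lambda_k\le cD^2$. For the lower bound on the supremum, choose $k$ with $r_k\le\min\{\sigma_1,1/L\}$. For the data $(0,f_k)$ we then have $S\ge c_1^2e^{-2}/L$.

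Let $\mathcal P$ consist of those $f$ for which
\begin{equation}\label{P}
\inf\big\{k^2e^{2\gamma t_k}|\lambda_k^+|:\ r_k\le\sigma_1\big\}>0 .
\end{equation}
Take $\tilde f=\sum\eta_ke^{-2\gamma t_k}f_k$, summed over $r_k\le\sigma_1$, with independent $\eta_k$ uniform on $[-1,1]$. Its law has compact support in $\mathcal F_\gamma$. For the disturbance $f+\tilde f$, the number $e^{2\gamma t_k}\lambda_k^+$ is an affine function of $\eta_k$ whose slope has modulus at least $c_1$. So it is almost surely nonzero, and its modulus is below $k^{-2}$ with probability $O(k^{-2})$. By the Borel--Cantelli lemma, $\mathcal P$ is prevalent.

Fix $f\in\mathcal P$. For any $k$ with $r_k\le\sigma_1$ and $t_k\le T$, the relations (\ref{two}), (\ref{Phib}), (\ref{P}) and $k\le T/\ell$ give
\begin{equation}\label{low}
E(\eps)\ge c^{-1}T^{-4}L^{-1}e^{-4\gamma T-2r_kL}-c\eps^{\sigma_0}.
\end{equation}
Fixing $k$ with $r_k$ arbitrarily small completes the proof of (b).

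For any $f\in\mathcal F_\gamma$, Lemma \ref{amplitudes}(a) gives $\Lambda_k\le ce^{-\gamma't_k}$ with some $\gamma'>0$. Splitting $S$ at $t_k=T$, we get
\begin{equation}\label{up}
E(\eps)\le c\big(e^{-r(T)L}+e^{-\gamma'T}+\eps^{\sigma_0}\big).
\end{equation}
In case (c), take $T=L^{1/(1+\mu)}$, so that $r(T)L=L^{1/(1+\mu)+o(1)}$. Then (\ref{up}), together with (\ref{low}) for $r_k=r(T)$, proves (\ref{stretched}).
\end{proof}

The slow convergence cannot be avoided by using other controls.

\begin{corollary}
Let the hypotheses of Theorem \ref{decay}(c) hold, and let $f\in\mathcal P$. Put $\mathcal U(\eta)=\inf\{\|u_2\|:J(u)\le J^*+\eta\}$. Then
\[
\mathcal U(\eta)=\exp\big(|\ln\eta|^{1+\mu+o(1)}\big),\qquad\eta\to0 .
\]
In particular, the degree of singularity $\limsup\ln\mathcal U(\eta)/|\ln\eta|$ of \cite{GS} is infinite.
\end{corollary}

\begin{proof}
We always have $E(\eps)\le\eta+\eps^2\mathcal U(\eta)^2$. If $E(\eps)\le\eta$, then $\mathcal U(\eta)\le\sqrt\eta/\eps$. Apply the first inequality with $|\ln\eps|=|\ln\eta|^{1+\mu-\kappa}$ and the second with $|\ln\eps|=|\ln\eta|^{1+\mu+\kappa}$, where $0<\kappa<\mu$ is arbitrary.
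\end{proof}

\subsection{Quasi-periodic systems}

Here one more assumption is made.

(\textbf{A5}) The problem is square. Its coefficients are smooth functions of $\theta(t)=\theta_0+\alpha t\in\mathbb T^N=\R^N/\mathbb Z^N$, where $N\ge2$ and the entries of $\alpha$ are rationally independent. The derivative of $\det M$ along $\alpha$ does not vanish on $Z=\{\theta:\det M=0\}$. The function (\ref{rho}) on $Z$ has a nonempty zero set $Z_0$, and $\nabla_Z\rho\ne0$ on $Z_0$.

The conditions on $Z$ and $Z_0$ survive small smooth perturbations of $A,B_1,B_2,C$ on the torus. Recall that $\vartheta$ is of \emph{Roth type} if $\mathrm{dist}(j\vartheta,\mathbb Z)\ge c_\kappa j^{-1-\kappa}$ for all $j\ge1$ and $\kappa>0$, with $c_\kappa>0$. Almost every number is of this type.

\begin{corollary}\label{qp}
Under (A1)--(A5), case (b) of Theorem \ref{decay} occurs. Suppose also that $N=2$ and $\alpha_2/\alpha_1$ is of Roth type. Then, for $\theta_0$ outside a null set, case (c) occurs with $\mu=1$, so that
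\[
J_\eps^*-J^*=\exp\big(-|\ln\eps|^{1/2+o(1)}\big),\qquad f\in\mathcal P .
\]
\end{corollary}

\begin{proof}
The orbit is dense and transversal to $Z$. Hence the points $\theta_k=\theta(t_k)$ are dense in $Z$, and $\inf r_k=0$.

Let $N=2$. Then $Z_0$ is finite and $r_k\asymp\mathrm{dist}(\theta_k,Z_0)$. The phases whose orbit over $[0,2^j]$ comes within $2^{-j(1+\kappa)}$ of $Z_0$ have measure $O(2^{-j\kappa})$. By the Borel--Cantelli lemma, $r(T)\ge T^{-1-o(1)}$ for almost every $\theta_0$.

Conversely, put $\vartheta=\alpha_2/\alpha_1$. Dirichlet's theorem gives coprime $i,j$ with $1\le j\le T$ and $|j\vartheta-i|\le1/T$. The Roth condition gives $j\ge T^{1-o(1)}$. The first $j$ multiples of $\vartheta$ are $2/j$-dense modulo $1$. So orbit segments of length $T$ are $T^{-1+o(1)}$-dense in $\mathbb T^2$, and transversality gives $r(T)\le T^{-1+o(1)}$.
\end{proof}

Now let the disturbance be persistent: $f(t)=F(\theta(t))$, with $F$ continuous on $\mathbb T^N$. Denote by $E_T(\eps)$ the error for the disturbance equal to $f$ on $[0,T]$ and to zero afterwards.

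\begin{theorem}\label{mean}
Let (A1)--(A5) hold. There is a continuous function $\Lambda\ge0$ on $\{\theta\in Z:|\rho|<1/8\}$ such that $\Lambda_k=\Lambda(\theta_k)+o(1)$ when $r_k\le1/10$, $t_k\to\infty$ and $T-t_k\to\infty$. Both the lower and the upper limit of $E_T(\eps)/T$ as $T\to\infty$ have the form
\begin{equation}\label{law}
\frac{2\pi^2\Gamma/3+o(1)}{\ln^2\eps}\quad(\eps\to0),\qquad
\Gamma=\int_{Z_0}\Lambda\,\frac{|\alpha^T\mathbf n|}{|\nabla_Z\rho|}\,dS_0 .
\end{equation}
Here $\mathbf n$ is the unit normal to $Z$, and $dS_0$ is the surface measure on $Z_0$ (the counting measure if $N=2$). The constant $\Gamma$ does not depend on $z_0$. It is positive for all $F$ outside a proper closed subspace of $C(\mathbb T^N;\R^n)$.
\end{theorem}

The proof is given in Appendix D.

\section{Example: Tracking with Oscillating Weights}

Take the tracking dynamics of the example in \cite{GK}, with a time-varying cost:
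\[
\dot z_1=z_2+f^{(1)},\qquad \dot z_2=u+f^{(2)},\qquad J=\int_0^\infty(C_1z_1+C_2z_2)^2dt,
\]
\[
C_1=-\big(1+\tfrac12\sin t+\tfrac14\sin\sqrt2\,t\big)\sin t,\qquad C_2=\cos t .
\]
Here $q=0$, $M=\cos t$ and $t_k=(k-\frac12)\pi$. By (\ref{rho}),
\[
\rho_k=1+\tfrac14\sin\sqrt2\,t_k\quad(k\mbox{ odd}),\qquad \rho_k=\tfrac14\sin\sqrt2\,t_k\quad(k\mbox{ even}).
\]
Assumptions (A1)--(A3) and (A5) are immediate.

To check (A4), let $I$ be an interval between consecutive turning points. Put $P=\exp\int(C_1/C_2)\,dt$ on $I$, normalized by $P\sim|t-t_k|^{1/2+\rho_k}$ at the end with even index. At the other end $t_j$, we have $P\asymp|t-t_j|^{1/2+\rho_j}$. Every process satisfies
\begin{equation}\label{ex}
\frac d{dt}(Pz_1)=P\Big(\frac e{C_2}+f^{(1)}\Big).
\end{equation}
For zero data, integrate (\ref{ex}) from the odd end and use the Cauchy--Schwarz inequality. This gives $|z_1|\le c\,d(t)^{-3/4}\|e\|_I$, and the same argument works on $[0,t_1]$. Hence $\sum_I\|z_1\|^2_{L^1(I)}\le cJ$, and so $\|z_1\|^2_{H^{-1}}\le cJ$. Since $z_2=\dot z_1$ and $u=\ddot z_1$, (A4) holds with $\nu=3$.

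Next we compute the amplitudes. Let $t_k$ be the even end of $I$, with $r_k\le1/8$. On the side of $I$, $|\lambda|=\lim|s|^{1/2-r}|z_1^*|$. Orthogonality to the outputs supported in $I$ gives $e^*=\kappa_IP/C_2$ on $I$, with a constant $\kappa_I$. If $\rho_k\le0$, then $e^*\in L^2$ forces $\kappa_I=0$, and (\ref{ex}) gives
\[
|\lambda|=\Big|\int_IPf^{(1)}dt\Big| .
\]
If $\rho_k>0$, then $P/C_2\in L^2(I)$, and the identity $\int_IPe/C_2=-\int_IPf^{(1)}$ passes to the limit and determines $\kappa_I$. Since $v$ in (\ref{v}) is bounded, $2\rho_k|\lambda|=|\kappa_I|$. So the same formula holds, divided by $2\rho_k\|P/C_2\|_I^2=1+O(\rho_k)$, a factor which is $\asymp1$.

Let $f^{(1)}=e^{-\gamma t}$, and let $f^{(2)}\in L^2$ and $z_0$ be arbitrary. Then $\Lambda_k\asymp e^{-2\gamma t_k}$. Also $r_{2j}\asymp\mathrm{dist}((4j-1)/\sqrt2,\mathbb Z)$. As $1/\sqrt2$ is badly approximable, $r_{2j}\ge1/(cj)$. As $2\sqrt2$ is badly approximable, its first $j$ multiples are $c/j$-dense modulo $1$. Thus $r(T)\asymp1/T$. Taking $T=\sqrt L$ in (\ref{low}) and (\ref{up}), we obtain
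\[
\ln\frac1{J_\eps^*-J^*}\asymp\sqrt{|\ln\eps|}.
\]

Now let $f^{(1)}\equiv1$, $f^{(2)}\equiv0$. The even turning points have density $1/(2\pi)$ in time. The set $Z_0$ consists of two points, each contributing $2/\pi$ to the density at zero of the exponents $\rho_{2j}$. By symmetry, $\Lambda$ is the same at both points, so $\Gamma=2\Lambda/\pi^2$. By Theorem \ref{mean}, the error per unit time is
\[
\frac{4+o(1)}{3\ln^2\eps}\Big[\Big(\int_0^\pi P_+\,ds\Big)^2+\Big(\int_0^\pi P_-\,ds\Big)^2\Big],
\]
where
\[
P_\pm(s)=\sqrt s\,\exp\int_0^s\Big[\big(1-\tfrac12\cos t\pm\tfrac14\sin\sqrt2\,t\big)\cot t-\frac1{2t}\Big]dt .
\]

The verification of (A4) needs only that the odd signed exponents stay positive and the even ones stay in $(-1/2,1/2)$, with a margin. Hence Corollary \ref{qp} and Theorem \ref{mean} remain applicable after any small smooth perturbation of $C_1,C_2$ on the torus.

\section{Concluding Remarks}

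\textbf{CRI.} Under (A1)--(A4), the regularization error is determined, up to the remainder in (\ref{formula}), by the exponents (\ref{exponent}) and the amplitudes of the limit process.\newline
\textbf{CRII.} The power rate known for constant coefficients fails on an open set of quasi-periodic output weights. In the example, a disturbance with compact support excites only finitely many turning points. The stretched exponential law is thus an effect of the infinite horizon and the disturbance together.\newline
\textbf{CRIII.} Multiple or coalescing turning points, and systems violating (A4), are not covered. We have not determined the best power in Theorem \ref{decay}(a), nor the value of $\mu$ for more than two frequencies.

\section{Appendix A: Proofs of Lemmas \ref{apriori} and \ref{structure}}

\subsection{Proof of Lemma \ref{apriori}}

By (\ref{stab}), it suffices to treat zero data. Assumption (A4) and the definitions of $W$ and $x$ give $\|(x,W)\|_{H^{-\nu}(\R)}\le c\|y\|$.

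On $\Omega$, the matrix $M$ has a smooth bounded left inverse. So $\Xi=(x,W)$ solves a regular linear differential equation there, with the input $y$. Divide $\Omega$ into intervals $I_j$ with lengths between $s_0$ and $2s_0$. Let $Y_j$ be the fundamental matrix normalized at a point of $I_j$. Let $\chi_j$ be a translate of a fixed bump function, supported in $I_j$ and with integral $1$. Variation of constants gives
\[
\|\Xi\|_{H^1(I_j)}\le c\Big(\Big|\int\chi_jY_j^{-1}\Xi\,dt\Big|+\|y\|_{I_j}\Big).
\]
The test functions $\chi_jY_j^{-1}$ have disjoint supports and uniformly bounded $H^\nu$ norms. Summing the squares, we get $\|\Xi\|_{H^1(\Omega)}\le c\|y\|$. In particular, the values of $\Xi$ at the points $t_k\pm s_0$ have $\ell^2$ norm at most $c\|y\|$.

Now work on $0<s<s_0$; the other side is symmetric. For $\kappa\in\{0,1/4\}$, integration by parts gives
\[
\int_0^{s_0}s^{2\kappa}\omega\,\cL\omega\,ds=(\rho-\kappa)\int_0^{s_0}s^{2\kappa}\omega^2ds+\tfrac12s_0^{1+2\kappa}\omega(s_0)^2 .
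\]
Hence, with norms on $(0,s_0)$, we have the Hardy inequality
\begin{equation}\label{hardy}
|\rho-\kappa|\,\|s^\kappa\omega\|\le\|s^\kappa(e_0-h_0)\|+|\rho-\kappa|^{1/2}|\omega(s_0)| .
\end{equation}
Choose $\kappa$ so that $|\rho-\kappa|\ge1/8$. Put $G_k=\|y\|_{\Delta_k}+|\Xi(t_k+s_0)|+|\Xi(t_k-s_0)|$. By (\ref{loc2}) and Gronwall's inequality,
\[
\sup|X|\le c\big(G_k+\|\omega\|_{L^1}\big)\le c\big(G_k+s_0^{1/2-\kappa}\|s^\kappa\omega\|\big).
\]
Therefore $\|s^\kappa h_0\|\le cG_k+cs_0\|s^\kappa\omega\|$, with $c$ independent of $s_0$ and $k$. Fix $s_0$ so small that the last term is absorbed in (\ref{hardy}). This bounds $\|s^{1/4}\omega\|$ and $\sup|X|$ by $cG_k$.

The identity $d(s\omega)/ds=e_0-h_0+(\frac12-\rho)\omega$ then bounds $\sup|s\omega|$. The inequality (\ref{hardy}) with $\kappa=0$ bounds $\|\rho\omega\|$, and (\ref{loc1}) bounds $\|g\omega\|$. Thus $m_k\le cG_k$. Finally, $|x|+|MW|\le c(|X|+|s\omega|)$ on $\Delta_k$. Summation over $k$ proves (\ref{ap}).

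\subsection{Proof of Lemma \ref{structure}}

For $W\in C_0^\infty(0,\infty)$, the triple $(0,W,0)$ is admissible with the disturbance $-B_4W$. Inserting it into (\ref{dual}), we obtain
\begin{equation}\label{adj}
\frac d{dt}(M^Te^*)=H^Te^*+B_4^Tp .
\end{equation}
So $M^Te^*\in H^1$. The relation $M^TM\dot W^*=M^T(e^*-HW^*-Cx^*)$ gives the bound in $H^2(\Omega)$.

On $\Delta_k$ we have $\col(se_0^*,e_1^*)=V^{-T}M^Te^*$. Its $H^1$ norm is at most $c(\|y^*\|_{\Delta_k}+\|p\|_{\Delta_k})$. Differentiate its first component and use (\ref{adj}), (\ref{H0}) and (\ref{loc1}). The result is
\[
s\dot e_0^*+(\tfrac12-\rho)e_0^*=|g|^2\omega^*+R,
\]
where
\begin{equation}\label{R}
|R(s)|\le c\big(\|y^*\|_{\Delta_k}+\|p\|_{H^1(\Delta_k)}+|X^*(s)|+|s\omega^*(s)|\big)\le cm_k^* .
\end{equation}
Combining this equation with (\ref{loc1}) and $r^2=\rho^2+|g|^2$ gives the equation in (\ref{v}), and also
\[
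s\dot v+(\tfrac12+r)v=R_1,\qquad R_1=R+(\rho+r)h_0^* .
\]
Since $r\omega^*\in L^2$ and $|\rho|\le r$, we have $v\in L^2$. The homogeneous solution $|s|^{-1/2-r}$ is not in $L^2$ on either side. Hence
\[
v(s)=\int_0^1\eta^{r-1/2}R_1(\eta s)\,d\eta ,
\]
and the bounds in (\ref{v}) follow.

Integrating the equation in (\ref{v}) from $s_0$, we get for $s>0$
\[
|\omega^*(s)|\le cm_k^*\,s^{-1/2}\Big((s/s_0)^r+\int_s^{s_0}(s/\eta)^r\eta^{-1/2}d\eta\Big).
\]
Replacing $r$ by $\sigma\le\min\{r,1/8\}$ gives $|\omega^*|\le cm_k^*s^{\sigma-1/2}$. The side $s<0$ is the same.

If $r\le1/8$, this equation has the bounded particular solution
\[
\bar\omega(s)=\int_0^1\eta^{-1/2-r}(v-h_0^*)(\eta s)\,d\eta .
\]
This proves (\ref{lambda}), where the bound on $\lambda^\pm$ is obtained at $s=\pm s_0$. The first inequality in (\ref{R}) and $\|p\|_{H^1}\le c\|y^*\|$ give (\ref{baromega}).

\section{Appendix B: Proof of Lemma \ref{amplitudes}}

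\subsection{Locality}

Let $\varphi$ be a smooth scalar function, bounded together with its derivatives. If $(x,W,u_1)$ is admissible, then so is $\varphi\cdot(x,W,u_1)$. Its data and output are
\begin{equation}\label{mult}
\big(\varphi(0)z_0,\ \varphi f+\dot\varphi x\big),\qquad \varphi y+\col(\dot\varphi MW,0).
\end{equation}
Take $\varphi=\exp(-\beta\sqrt{1+(t-t_k)^2})$, so that $|\dot\varphi|\le\beta\varphi$. Put $D_\varphi=\varphi(0)|z_0|+\|\varphi f\|$.

Apply (\ref{ap}) to the multiplied process. For small $\beta$, the terms with $\dot\varphi$ are absorbed. Passing to the limit along a minimizing sequence, and using $\varphi\asymp1$ on $\Delta_k$, we get for the limit process
\begin{equation}\label{wt}
\|\varphi x^*\|+\|\varphi MW^*\|+m_k\le c\big(\|\varphi y^*\|+D_\varphi\big).
\end{equation}
If $\beta$ is less than half of the decay rate in (A3), then (\ref{p}) gives
\[
\|\varphi p\|+\|\varphi\dot p\|+\varphi(0)|p(0)|\le c\|\varphi y^*\| .
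\]
Now multiply a minimizing sequence by $\varphi^2$, insert it into (\ref{dual}), and pass to the limit. This yields
\[
\|\varphi y^*\|^2\le c\|\varphi y^*\|\big(D_\varphi+\beta\|\varphi x^*\|+\beta\|\varphi MW^*\|\big).
\]
By (\ref{wt}), $\|\varphi y^*\|\le cD_\varphi$ for small $\beta$. Hence $m_k^*\le cD_\varphi$, which is (a).

\subsection{Excitation of a turning point}

Let $\eta<s_0$ be small, and let $r_k\le\eta^2$. In this proof the constants $c$ do not depend on $\eta$. On $\Delta_k$, put $\omega=0$ for $s\le0$ and
\[
\omega=s^{-1/2}\chi\big(\eta^2\ln(1/s)\big),\qquad s>0 .
\]
Solve (\ref{loc2}) with $X(0)=0$ and with $u_1,f,e_1$ equal to zero. Then $|X|+|s\omega|\le c|s|^{1/2}$, and $Q(\omega)\le c(\eta^4+r^2)\eta^{-2}\le c\eta^2$. So the corresponding smooth solution $(z,u)$ of (\ref{sys}) has output of norm at most $c\eta$ on $|s|\le\eta$.

Multiply $(z,u)$ by $\chi(s/\eta)$ and extend it by zero. This is an admissible process with $z_0=0$, with the disturbance $f_k=\eta^{-1}\chi'(s/\eta)z$, and with $\|y\|\le c\eta$. Its triple is unchanged for $s\le\eta/2$, because $W$ depends causally on $u_2$.

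For these data, $\|y^*\|+\|y-y^*\|\le c\eta$. By (\ref{ap}),
\[
\sup_{\Delta_k}\big(|X-X^*|+|s(\omega-\omega^*)|\big)\le c\eta .
\]
At $s=\eta/2$ we therefore have $s^{1/2}\omega^*=1+O(\eta^{1/2})$, while (\ref{baromega}) gives $|\bar\omega|\le c$. By (\ref{lambda}), $|\lambda_k^+|\ge1-c\eta^{1/2}$. Fix $\eta$ so that this is at least $1/2$, and put $\sigma_1=\eta^2$. The $C^1$ norms of the $f_k$ are then bounded uniformly in $k$, and rescaling proves (b).

\section{Appendix C: Proof of Theorem \ref{main}}

Take $\eps_0$ so that $\delta<s_0/2$. Call $k$ \emph{nearly critical} if $r_k\le\sigma$, and let $S_\sigma$ be the part of $S$ over such $k$. Since $1/L\le\sigma$, (\ref{Phib}) gives $\Phi\le w\le3\sigma$ for these indices. For the other indices, $\Phi\le\Phi(\sigma,\eps)\le3\sigma\delta^{2\sigma}$, so that $0\le S-S_\sigma\le c\delta^{2\sigma}D^2$. It is therefore enough to prove (\ref{formula}) with $S_\sigma$ in place of $S$. Note that $\delta^\sigma=\eps^{\sigma/2}$.

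\subsection{The upper bound}

If $k$ is not nearly critical, redefine $\lambda_k^\pm=0$, $\Lambda_k=0$ and $\bar\omega=\omega^*$. Put
\[
\beta_k=\sqrt{\sigma\Lambda_k\Phi(r_k,\eps)}+\sigma^{-1/2}\delta^\sigma m_k^* .
\]
By (\ref{mstar}), $(\sum\beta_k^2)^{1/2}$ is bounded by the right-hand side of (\ref{formula}).

For every $k$, the function $\bar\omega$ solves the equation in (\ref{v}). Lemma \ref{structure} and differentiation of this equation give
\begin{equation}\label{reg}
|\bar\omega|+|s\dot{\bar\omega}|\le cm_k^*|s|^{\sigma-1/2},\qquad
|\ddot{\bar\omega}|\le cm_k^*|s|^{\sigma-5/2}+|\dot h_0^*/s| .
\end{equation}
Also $\||s|^{1/4}\dot h_0^*\|_{\Delta_k}\le cm_k^*$, by (\ref{loc1})--(\ref{loc2}).

\emph{Step 1: the scalar component.} Put $\chi_\delta=\chi(s/\delta)$, $\chi_0=\chi(s/s_0)$ and $\tau=\ln(1/|s|)$. Replace $\omega^*$ by $\omega_\delta=\omega^*-\zeta$, where
\[
\zeta=\chi_\delta\bar\omega+\lambda^\pm|s|^{-1/2}\psi,\qquad
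\psi=\chi_\delta e^{-r\tau}+(1-\chi_\delta)\chi_0\,\Phi\,\frac{\sinh r\tau}r .
\]
Then $\zeta$ vanishes near the ends of $\Delta_k$. By (\ref{sinh}),
\begin{equation}\label{omd}
\omega_\delta=(1-\chi_\delta)\Big[\bar\omega+\frac{\lambda^\pm}{|s|^{1/2}}\Big(\sqrt{w\Phi}\,\frac{\sinh r(L-\tau)}r+(1-\chi_0)\Phi\,\frac{\sinh r\tau}r\Big)\Big],
\end{equation}
so $\omega_\delta$ vanishes near $s=0$. We claim that, on $\Delta_k$,
\begin{equation}\label{claim}
\sqrt{Q(\zeta)}\le\sqrt{\Lambda_k\Phi}+c\beta_k,\qquad
\big\||s|^{1/4}\zeta\big\|_{\Delta_k}+\eps\|\omega_\delta\|_{H^2(\Delta_k)}\le c\beta_k .
\end{equation}
By (\ref{reg}) and $\eps=\delta^2$, the terms containing $\bar\omega$ contribute at most $c\sigma^{-1/2}\delta^\sigma m_k^*$ to each of the three norms. It remains to treat the terms with $\lambda^\pm$, for which $r\le\sigma$.

The difference $\psi-\psi_0$ is supported in $[0,\ln(2/s_0)]\cup[L,L+\ln2]$. Together with its derivative, it is $O(\Phi)$ on the first interval and, by (\ref{sinh}), $O(\sqrt{w\Phi})$ on the second. By Lemma \ref{model}, $\sqrt{Q[\psi]}\le\sqrt\Phi+c\sqrt{\sigma\Phi}$. This proves the first bound.

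Next, $|\psi|\le\Phi\tau e^{\tau/8}$ on $[0,L]$, and $|\psi|\le c$ on $[L,\infty)$. Hence $\int e^{-\tau/2}\psi^2d\tau\le c(\Phi^2+\delta^{1/2})$, which bounds $\||s|^{1/4}\zeta\|$.

Finally, the contribution of these terms in (\ref{omd}) to $\eps^2\|\omega_\delta\|_{H^2}^2$ is at most
\[
c\Lambda_kw\Phi\int_0^{L+1}e^{-4(L-\tau)}(1+|L-\tau|)^2e^{|L-\tau|/4}d\tau+c\Lambda_k\Phi^2\le c\sigma\Lambda_k\Phi .
\]
Thus (\ref{claim}) is proved.

\emph{Step 2: the other components.} Solve $\dot Y=\mathcal AY+\mathcal B\zeta$ with $Y=0$ at $s=0$, and replace $X^*$ by $X_\delta=X^*-\chi_0Y$. Then $\sup|Y|\le c\|\zeta\|_{L^1}\le c\beta_k$, and
\[
\dot X_\delta=\mathcal AX_\delta+\mathcal B\omega_\delta+\col(B_1u_1^*+f,\,e_1^*)+R_2,\qquad R_2=(1-\chi_0)\mathcal B\zeta-\dot\chi_0Y .
\]
The residual $R_2$ is supported in $|s|\ge s_0/2$, where $\zeta$ and $\dot\zeta$ are $O(|\lambda^\pm|\Phi)$. So $\|R_2\|_{H^1}\le c\beta_k$. Its upper block is an error in the disturbance, and its lower block is the change of $e_1$.

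Since $e_1^*\in H^1$, this equation shows that $X_\delta\in H^1$ and that its lower block is in $H^2$. Thus the new function $W_\delta$ satisfies $\eps\|W_\delta\|_{H^2(\Delta_k)}\le c\beta_k$. By (\ref{loc1}), the pair $(e_0,e_2)$ changes by $-(\cL\zeta,g\zeta)$ plus a term of norm at most $c\beta_k$. Therefore
\[
\|y-y^*\|_{\Delta_k}\le\sqrt{\Lambda_k\Phi}+c\beta_k .
\]

\emph{Step 3: an admissible process.} Make these replacements on every $\Delta_k$. Keep the limit process elsewhere, where $\|W^*\|_{H^2}\le cD$. To obtain $\dot W(0)=0$, subtract $\dot W^*(0)\,t\chi(t/\delta)$ from $W$. This changes the output, the disturbance and $\eps u_2$ by $O(\delta^{1/2}D)$ in $L^2$. The resulting triple lies in $H^1\times H^2\times L^2$. Remove the total error in its disturbance by means of (\ref{stab}). Then (\ref{E}) gives
\[
\sqrt{E(\eps)}\le\sqrt{S_\sigma}+c\Big(\sum_k\beta_k^2\Big)^{1/2}+c\delta^{1/2}D,
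\]
which is the required upper bound.

\subsection{The lower bound}

Take any admissible process, and put $\mathcal E=\|y-y^*\|^2+\eps^2\|u_2\|^2$. A tilde denotes the limit process minus this process, and $\zeta=\omega^*-\omega$. Let $n_k=\tilde m_k+\eps\|W\|_{H^2(\Delta_k)}$. By (\ref{ap}),
\begin{equation}\label{n}
\sum_kn_k^2\le c\,\mathcal E .
\end{equation}
Fix a nearly critical $k$ and the side $I=(0,s_0)$.

\emph{Step 1: the deviation at $s=\delta$ cannot be small.} For $|\rho|\le1/8$ and $\omega\in H^2$,
\[
\delta^{1/2}|\omega(\delta)|\le c\big(\|\cL\omega\|_{(0,\delta)}+\delta^2\|\ddot\omega\|_{(0,\delta)}\big).
\]
Indeed, by scaling one may take $\delta=1$. Then $\omega$ is within $c\|\ddot\omega\|$ of an affine function in $H^2$, and $\cL$ is uniformly invertible on affine functions.

Now $\|\cL\zeta\|_I\le cn_k$ by (\ref{loc1}). By (\ref{v}) and (\ref{lambda}), $\cL\omega^*=(\rho+r)\lambda^+s^{r-1/2}+O(m_k^*)$. The norm of this function on $(0,\delta)$ is at most $\sqrt{2r}\,|\lambda^+|\delta^r+c\delta^{1/2}m_k^*$. Since $\delta^{1/2}\omega^*(\delta)=\lambda^+\delta^r+O(\delta^{1/2}m_k^*)$, it follows that
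\begin{equation}\label{dev}
\delta^{1/2}|\zeta(\delta)|\ge(1-c\sqrt\sigma)|\lambda^+|\delta^r-cn_k-c\delta^{1/2}m_k^* .
\end{equation}

\emph{Step 2: the cost of this deviation.} Put
\[
\zeta_1(s)=\zeta(s)+\int_0^1\eta^{\rho-1/2}\,\tilde h_0(\eta s)\,d\eta .
\]
Then $|\zeta_1-\zeta|\le cn_k$, $\cL\zeta_1=\tilde e_0$, and $|\tilde e_2-g\zeta_1|\le cn_k$. Expand $\|\tilde e_2\|_I^2$, and use $|g|\le\sigma$ and $\|\zeta_1\|_{L^1}\le cn_k$ in the cross term. This gives $\|g\zeta_1\|_I^2\le\|\tilde e_2\|_I^2+c\sigma n_k^2$. Hence, on $I$,
\[
Q(\zeta_1)\le\|\tilde e\|_I^2+c\sigma n_k^2 .
\]
Let $\tau_0=\ln(1/s_0)$. Define $\psi=0$ on $[0,\tau_0]$, and
\[
\psi(\tau)=s^{1/2}\zeta_1(s)-s_0^{1/2}\zeta_1(s_0)\,e^{-\sigma(\tau-\tau_0)},\qquad \tau\ge\tau_0 .
\]
Since $|\zeta_1(s_0)|\le cn_k$ and $r\le\sigma$, the subtracted term has energy $Q$ at most $c\sigma n_k^2$. Moreover, $r\psi\in L^2$ and $\psi(L)=\delta^{1/2}\zeta(\delta)+O(n_k)$. Lemma \ref{model} and $w\le3\sigma$ now give
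\begin{equation}\label{price}
\sqrt w\,\delta^{1/2}|\zeta(\delta)|\le\|\tilde e\|_I+c\sqrt\sigma\,n_k .
\end{equation}

\emph{Step 3: summation.} Since $w\delta^{2r}=\Phi$, the inequalities (\ref{dev}) and (\ref{price}) yield
\[
(1-c\sqrt\sigma)|\lambda^+|\sqrt\Phi\le\|\tilde e\|_I+c\sqrt\sigma\,n_k+c\delta^{1/2}m_k^* .
\]
The same holds for $\lambda^-$ on the other side. All these intervals are disjoint. Taking $\ell^2$ norms and using (\ref{n}) and (\ref{mstar}), we get
\[
(1-c\sqrt\sigma)\sqrt{S_\sigma}\le(1+c\sqrt\sigma)\sqrt{\mathcal E}+c\delta^{1/2}D .
\]
The infimum over all admissible processes gives the lower bound in (\ref{formula}). The theorem is proved.

\section{Appendix D: Proof of Theorem \ref{mean}}

\subsection{The amplitude as a function on the torus}

For $R\ge1$, call the problem with $z_0=0$ and with $f$ restricted to $|t-t_k|\le R$ the \emph{$k$-th problem}. Denote its infimum by $J_k^*$, its limit function by $W_k^*$, and its amplitude at $t_k$ by $\Lambda_k^R$.

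Fix $R$. Let $j,k\to\infty$ with $\mathrm{dist}(\theta_j,\theta_k)\to0$ and $r_j,r_k\le1/8$. We claim that
\begin{equation}\label{cont}
\Lambda_j^R-\Lambda_k^R\to0 .
\end{equation}
Let $\eta>0$ be small. The bound $E(\eps)\le cD^2/|\ln\eps|$ and (\ref{ap}) provide a process for the $k$-th problem with $J\le J_k^*+\eta^2$. Its norm in $H^1\times H^2\times L^2$ is bounded in terms of $\eta$ and $R$, independently of $k$. Multiply it by $\chi(\eta^2(t-t_k))$. By (\ref{mult}), the disturbance changes by $O(\eta^2)$, and the cost is at most $J_k^*+O(\eta^2)$.

Translate this compactly supported triple by $t_j-t_k$. The coefficients of (\ref{new}) and the disturbance change by $o(1)$, uniformly in time. After a correction by (\ref{stab}), we obtain a process for the $j$-th problem with cost at most $J_k^*+O(\eta^2)+o(1)$. By symmetry, $J_j^*-J_k^*\to0$.

Thus the corrected triple and its corrected translate are both optimal in their problems up to $O(\eta^2)+o(1)$. Since $\eta$ is arbitrary, (\ref{E}) and (\ref{ap}) give
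\[
W_k^*(t_k+s)-W_j^*(t_j+s)\to0\qquad\mbox{for each fixed }s,\quad 0<|s|\le s_0 .
\]
By (\ref{Womega}) and (\ref{lambda}), uniformly in $k$,
\[
|\lambda_k^\pm|=|a_k|\,|s|^{1/2-r_k}\,|W_k^*(t_k+s)|+O(|s|^{3/8}),\qquad \pm s>0 .
\]
Here $|a_k|$ and $r_k$ are continuous functions of $\theta_k$. Letting $s\to0$ proves (\ref{cont}).

Every point of $Z$ is a limit of points $\theta_k$ with $k\to\infty$. So (\ref{cont}) defines a continuous function $\Lambda^R$ on $\{|\rho|<1/8\}$, with $\Lambda_k^R=\Lambda^R(\theta_k)+o(1)$ for $r_k\le1/10$. By Lemma \ref{amplitudes}(a), $\Lambda^R$ converges uniformly to a function $\Lambda$ as $R\to\infty$. The same lemma gives $\Lambda_k=\Lambda_k^R+O(e^{-\beta R})$ for $R\le t_k\le T-R$. This proves the first assertion.

\subsection{Main part of the proof}

For a continuous function $\Psi$ on $Z$,
\[
\frac1T\sum_{t_k\le T}\Psi(\theta_k)\to\int_Z\Psi\,|\alpha^T\mathbf n|\,dS .
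\]
This is Weyl's equidistribution theorem, applied to $\Psi$ spread along the flow by a narrow bump function.

By Lemma \ref{amplitudes}(a), the amplitudes are bounded, and they decay exponentially for $t_k>T$. Hence, as $T\to\infty$, every limit point of $S(\eps)/T$ equals
\begin{equation}\label{avg}
\int_Z\chi(10\rho)\,\Lambda\,\Phi(|\rho|,\eps)\,|\alpha^T\mathbf n|\,dS+O(e^{-L/20}).
\end{equation}
By the coarea formula, the image of the measure $\Lambda|\alpha^T\mathbf n|\,dS$ under $\rho$ has a continuous density near zero, whose value at zero is $\Gamma$. The kernel $L^2\Phi(|\rho|,\eps)$ concentrates at zero, and
\[
\int_\R\frac{2|\rho|\,d\rho}{e^{2|\rho|L}-1}=\frac{\pi^2}{6L^2}=\frac{2\pi^2}{3\ln^2\eps}.
\]
Thus (\ref{avg}) has the form (\ref{law}). Now apply Theorem \ref{main} with $\sigma=L^{-1/2}$ and $D^2=O(T)$. After division by $\sqrt T$, its last term is $O(L^{1/4}e^{-\sqrt L})=o(1/L)$. This proves (\ref{law}).

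Finally, $\Gamma$ is a continuous nonnegative quadratic form in $F$, so its zero set is a closed subspace. To see that this subspace is proper, take $\theta^*\in Z_0$ and a subsequence with $\theta_k\to\theta^*$. By the Arzel\`a--Ascoli theorem, we may assume that the functions $f_k(t_k+\cdot)$ of Lemma \ref{amplitudes}(b) converge uniformly to some $f_\infty$. By Tietze's theorem, there is a continuous $F$ with $|F|\le1$ and $F(\theta^*+\alpha s)=f_\infty(s)$ for $|s|\le R$. Lemma \ref{amplitudes} gives $\sqrt{\Lambda(\theta^*)}\ge c_1-ce^{-\beta R}$, which is positive for large $R$. Since $\Lambda$ is continuous, $\Gamma>0$ for this $F$.

\end{document}
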